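# One learnable weight per label: distributed allocations in linear recurrent networks match the teacher with high probability

Claude

*Autonomous unpublished manuscript*

## Abstract

In subset learning, only some weights of a network are trained, and the others keep their random initial values. Matching $r$ real labels requires at least $r$ learnable weights. Schlisselberg and Darshan conjectured that in large linear recurrent networks exactly $r$ weights suffice with probability tending to one. The allocations known to achieve this were concentrated ones, for which the matching equations reduce to linear systems.

We prove the conjecture for a broad class of distributed allocations, whose equations remain nonlinear. The student reproduces the teacher's entire input–output map on sequences of length $T\ge3$, with no spare weight, with probability $1-O(1/n)$ at width $n$. Under polylogarithmic lower bounds on the dimensions, this holds for almost every allocation once $n$ exceeds $r$ by a polylogarithmic factor. We also show that the unrestricted conjecture is false. The proof rests on a general criterion for a Gaussian polynomial system to have a real solution. The criterion requires no rotational invariance and no independence between equations.

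## 1 Introduction

Learning a task appears to modify only a small part of the synapses in the brain (Hayashi-Takagi et al., 2015). Large artificial networks are also often adapted by changing a small subset of their weights. In both cases one would like to know how many weights are needed, and whether their positions must be chosen carefully.

Schlisselberg and Darshan (2025) made this question precise. A student receives exactly as many learnable weights as there are scalar labels. The *match probability* of an allocation is the probability that the student can reproduce the labels of a random teacher. For linear recurrent neural networks (LRNNs), they found maximal allocations that pack the weights into the fewest possible rows or columns. For more distributed allocations, matching becomes a system of $r$ nonlinear equations in $r$ real unknowns. From simulations and an analogy with a theorem of Subag (2023), they conjectured that the match probability approaches one for all allocations in large networks.

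Two obstacles stand in the way. With no spare parameter, the usual linearization arguments are unavailable. Moreover, all equations are built from powers of one random matrix, so results on independent, rotationally invariant polynomials do not apply.

### 1.1 Our contribution

- We prove that the match probability is $1-O(1/n)$ for every allocation with few learnable weights per neuron, provided few neurons both send and receive learnable weights (Theorem 3.1). The number of weights is exactly optimal.
- We deduce the conjecture for almost all allocations, at a width nearly linear in the number of learnable weights (Corollary 3.2).
- We disprove the unrestricted conjecture, using an allocation with at most one weight in each row and column (Proposition 2.2).
- We give a criterion for the real solvability of Gaussian polynomial systems with arbitrary covariance (Theorem 4.1). It yields probability close to one even when the second moment method alone gives only $e^{-K}$, with $K$ nearly linear in the number of equations.

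The network results concern matching the full input–output map, as in the recurrent experiments of Schlisselberg and Darshan. Section 5 lists the regimes that remain open.

### 1.2 Related work

**Expressive power with few trained weights.** Giannou et al. (2023) studied the tuning of normalization layers, and Zeng and Lee (2024) studied low-rank adaptation. The interpolation theorems of Bubeck et al. (2020) and Madden and Thrampoulidis (2023) spend a constant factor of extra parameters in order to linearize the problem.

**Random polynomial systems.** Shub and Smale (1993) computed the expected number of real zeros of independent, rotationally invariant Gaussian polynomials. Wschebor (2005) and Subag (2023) proved concentration of this number, and hence existence of zeros with high probability. Montanari and Subag (2024) gave algorithms for finding them. The concentration proofs show that the normalized variance vanishes. Our criterion allows it to diverge.

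**Output feedback.** Learnable recurrent weights act as a sparse static feedback. For pole placement with a full feedback matrix, one spare gain generically suffices over the reals (Wang, 1992). With no spare gain, pole placement and even stabilization can fail on open sets of systems (Eremenko and Gabrielov, 2002; Hao, 2026).

**Techniques.** We use second moments of occupation densities (see Geman and Horowitz, 1980), the strong anticoncentration principle of Kane (2012), and Gaussian conditioning as in Bolthausen (2014). Lemma C.2 is a variant of the row reweighting of Cohen et al. (2015).

## 2 Settings and definitions

An LRNN has an encoder $B\in\mathbb R^{n\times b}$, recurrent weights $W\in\mathbb R^{n\times n}$ and a decoder $D\in\mathbb R^{d\times n}$. It maps an input sequence $(x_1,\dots,x_T)$ to $\sum_{t=1}^T DW^{T-t+1}Bx_t$.

**Definition 2.1.** An *allocation* is a set $\mathcal A\subset[n]^2$ of learnable entries of $W$. Given $m$ samples and $r=|\mathcal A|=dm$, the *match probability* $MP(\mathcal A)$ is the probability that some real values of these entries make the student agree with the teacher on all samples. We write $I$ and $J$ for the sets of rows and columns that $\mathcal A$ uses.

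**Assumptions.** The student's weights are independent centered Gaussians, and the teacher is an independent copy of the student. The variance of each of the three matrices can be rescaled without changing $MP$. We take it to be $1/n$ for $B$ and $W$, and $1$ for $D$.

We take $m=Tb$ linearly independent samples, so $r=dTb$. Write $Y_t=D^*(W^*)^tB^*$ for the teacher's responses. The student matches exactly when some real matrix $\Delta$ supported on $\mathcal A$ satisfies

$$D(W+\Delta)^tB=Y_t,\qquad t=1,\dots,T. \tag{2.1}$$

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.1 Warm up: Two time steps

Spreading the weights over many neurons is not enough by itself.

**Proposition 2.2.** *Fix $b,d$ and let $T=2$. Let $\mathcal A$ consist of $db$ diagonal entries and $db$ off-diagonal entries, involving $3db$ distinct neurons. Then $MP(\mathcal A)\to2^{-db}$ as $n\to\infty$.*

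**Proof.** Rescale both encoders to have unit variance. For $e=(i,j)$ put $v_e=D_{\cdot i}B_{j\cdot}$ and $v'_e=(DW)_{\cdot i}B_{j\cdot}+D_{\cdot i}(WB)_{j\cdot}$. With $\theta_i=\Delta_{ii}$, equation (2.1) reads

$$\sum_e\Delta_ev_e=Y_1-DWB,\qquad \sum_e\Delta_ev_e'+\sum_i\theta_i^2v_{ii}=Y_2-DW^2B.$$

The diagonal $v_e$ almost surely form a basis of $\mathbb R^{d\times b}$, and so do the off-diagonal ones. Their laws do not depend on $n$. Eliminating the off-diagonal unknowns with the first equation gives

$$\theta_i^2+(L\theta)_i=\sqrt n\,z_i,$$

where $L$ and $z$ are bounded in probability. The $z_i$ are the coordinates, in the basis $(v_{ii})$, of a matrix $\zeta$. Given the student, $(Y_1,Y_2)/\sqrt n$ is asymptotically standard Gaussian, so each $|z_i|$ is bounded away from zero in probability.

Setting to zero the columns of $D$ indexed by the diagonal entries changes $\zeta$ by $o(1)$ in probability. Flipping the sign of column $i$ flips $v_{ii}$. Hence the signs of the $z_i$ are asymptotically independent and uniform.

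Every real solution has $\|\theta\|=O(n^{1/4})$, so in the limit a solution requires all $z_i>0$. Conversely, if all $z_i>0$, then $\theta_i\mapsto(\sqrt nz_i-(L\theta)_i)^{1/2}$ maps the box $\prod_i[0,2n^{1/4}\sqrt{z_i}]$ into itself for large $n$. Brouwer's theorem then gives a solution. ∎

Here the match probability decreases as the number of quadratic equations grows.

## 3 Linear RNN model

In Proposition 2.2, many neurons both send and receive a learnable weight. Our main theorem concerns allocations in which such neurons are rare.

**Theorem 3.1.** *Let $T\ge3$ and $|\mathcal A|=r=dTb$. Suppose that each row and each column of $W$ has at most $s$ learnable weights, and put $G=s\log n$. Assume that*

1. *$\max(b,d)\ge G^{20}$ and $T\min(b,d)\ge G^{20}$;*
2. *$|I\cap J|\le r/G^{20}$.*

*Then for every fixed target with $\|Y_t\|_F\le n^{3t}$, the system (2.1) has a real solution with probability at least $1-C/n$. In particular,*

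$$MP(\mathcal A)\ge1-C/n.$$

The last claim follows because a random teacher satisfies the bound on $Y_t$ with probability $1-Ce^{-cn}$.

The budget is sharp to a single weight. The teacher's responses have a density on $\mathbb R^r$, while $r-1$ weights reach only a null set. The theorem imposes no upper bound on $T$ beyond the existence of the allocation. We have not optimized the exponent 20.

**Corollary 3.2.** *Let $T\ge3$. Suppose that $\max(b,d)$ and $T\min(b,d)$ are at least $\log^{40}n$, and that $r=dTb\le n/\log^{41}n$. Then all but a fraction $O(1/\log n)$ of the allocations of size $r$ have $MP(\mathcal A)\ge1-C/n$.*

**Proof.** Choose $\mathcal A$ uniformly and let $s=\lfloor\log n\rfloor$. The probability that some row or column has more than $s$ entries is at most $2n/(s+1)!$. Also $\mathbb E|I\cap J|\le(r^2+r)/n$, so condition 2 follows from Markov's inequality. ∎

For scalar inputs, the width condition is the standing assumption $Td\le n$ of Schlisselberg and Darshan, up to a polylogarithmic factor.

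## 4 Gaussian polynomial systems

Given $W$ and $B$, the system (2.1) is linear in the Gaussian decoder. It is therefore an instance of

$$F(\theta)g=y,\qquad g\sim\mathcal N(0,I_M),\quad y\in\mathbb R^r, \tag{4.1}$$

where $F(\theta)$ is an $r\times M$ matrix of polynomials. Every system with jointly centered Gaussian coefficients and a fixed right-hand side has this form.

Let $\sigma_1\ge\dots\ge\sigma_r$ be the cosines of the principal angles between the row spaces of $F(\theta)$ and $F(\theta')$. Define

$$V(\theta,\theta')=\prod_{j=1}^r\max(1-\sigma_j^2,\varsigma)^{-1/2},\qquad \varsigma=e^{-M^3}.$$

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Suppose that the degree of $F$ and the number of unknowns are at most $M$. Let $\mu$ be a probability measure on points $\theta$ at which $F$ has rank $r$ and $\|(FF^\top)^{-1/2}y\|\le1$. Suppose that, for some $K\in[\log M,M]$ and some set $\mathcal G$ of pairs on which $\sigma_1\le1/4$,*

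$$\int_{\mathcal G}V^{1.1}\,d\mu\,d\mu\le e^K,\qquad \int_{\mathcal G^c}V\,d\mu\,d\mu\le M^{-C_0K}.$$

*Then (4.1) has a real solution with probability at least $1-C_0/M$.*

As an illustration, take $r$ independent rotationally invariant quadratics, with $\mu$ uniform on projective $r$-space. Two points with overlap $\tau$ have $\sigma_j=\tau^2$, and $\tau$ has density proportional to $(1-\tau^2)^{r/2-1}$. Multiplying by $V$ leaves at most $(1+\tau^2)^{-r/2}/(1-\tau^2)$. This cancellation also drives Subag's proof. The floor $\varsigma$ removes the logarithmic divergence at $\tau=\pm1$.

A similar gain appears in the LRNN. When the learnable weights are large, the dominant part of every response with $t\ge3$ has passed through them at least twice. Thus at least a third of the cosines are bounded by roughly $\tau^2$. The main difficulty is to control pairs $\theta,\theta'$ that differ mostly in a few coordinates. Appendix B proves Theorem 4.1, and Appendix C proves Theorem 3.1.

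## 5 Discussion

In the regime of Corollary 3.2, learnable synapses need no careful placement. Almost every placement attains the parameter-counting bound exactly.

Several cases remain open:

- fewer samples than $Tb$;
- both $b$ and $d$ bounded, as in the simulations of Schlisselberg and Darshan with $b=1$ and $d=4$;
- allocations with many weights per neuron, or with large $I\cap J$.

Our proof uses polynomially large weights and gives no training algorithm. Theorem 4.1 is available for any model with a frozen Gaussian readout and polynomial features, including deep linear networks. We have verified its hypotheses only for recurrent networks.

# Appendix

## A Gaussian preliminaries

Let $\gamma$ be the standard Gaussian measure and $g\sim\gamma$. We use the following standard facts.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). $\Pr(|g^\top Ag-\operatorname{tr}A|>x)\le2\exp(-c\min(x^2/\|A\|_F^2,\,x/\|A\|))$.
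- **Concentration.** $\Pr(\operatorname{dist}(g,E)>x)\le e^{-x^2/4}/\gamma(E)$.
- **Hermite expansion.** Let $w_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $U$. If $g,g'$ have correlation $u$, then $\mathbb EU(g)U(g')=\sum_jw_ju^j$. If $U$ is a polynomial, then $\sum_jx^j\,\mathbb E\|\nabla^jU\|_F^2/j!=\sum_j(1+x)^jw_j$.
- **Milnor (1964).** A real algebraic subset of $\mathbb R^a$ defined by polynomials of degree at most $h$ has at most $h(2h-1)^{a-1}$ connected components.

**Lemma A.1.** *Let $E_0,E_1,E_2\in\mathbb R^{n\times n}$ be orthonormal for the Frobenius inner product, with $\|E_a\|^2\le1/k$. Let $\Xi\in\mathbb R^{n\times p}$ be standard Gaussian. Let $S$ be the Gram matrix of the columns of $[E_0\Xi,E_1\Xi,E_2\Xi]$, with eigenvalues $\nu_1\le\nu_2\le\cdots$. Put $\Psi=\sum_i\psi(\nu_i)$, where $\psi(\nu)=\nu-1-\log\nu$. For $0<x<1$ and $1\le p,t\le ck$,*

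$$\Pr(\|S-\mathrm{Id}\|>x)\le2e^{Cp-ckx^2},\qquad \mathbb Ee^{t\Psi}\le e^{Cp+Cpt(p+t)/k}.$$

*The same bounds hold with two matrices in place of three.*

**Proof.** For a unit vector $v$, the quantity $v^\top Sv$ is a nonnegative quadratic form in $\Xi$ with trace $1$ and norm at most $3/k$. Hanson–Wright and a $1/4$-net give the first bound.

For the second, write $\Psi=(\operatorname{tr}S-3p)-\log\det S$. The chi-square moment generating function gives $\mathbb Ee^{2t(\operatorname{tr}S-3p)}\le e^{Cpt^2/k}$.

Now reveal the columns $\xi$ of $\Xi$ one at a time. Then $\det S$ is a product of $p$ determinants $\det\Gamma$. Here $\Gamma$ is the Gram matrix of $(PE_a\xi)_{a=0}^2$, and $P$ projects away from the at most $3p$ earlier vectors. Conditionally on the past, $\|\mathbb E\Gamma-\mathrm{Id}\|\le9p/k$ and

$$\Pr(\|\Gamma-\mathbb E\Gamma\|>x)\le Ce^{-ck\min(x,x^2)}\qquad(x>0).$$

For a unit $v\in\mathbb R^3$, the form $v^\top\Gamma v$ has trace at least $1/2$ and norm at most $3/k$. Concavity of the logarithm gives $\mathbb Ee^{-zv^\top\Gamma v}\le(1+6z/k)^{-k/12}$. Taking $z=k/h^2$ gives $\Pr(v^\top\Gamma v\le4h^2)\le(Ch)^{k/6}$. Use an $h^2$-net on the event $\|\Gamma\|\le h^{-2}$. This yields $\Pr(\lambda_{\min}(\Gamma)\le h^2)\le h^{ck}$ for $h\le c$.

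Together these bounds give

$$\Pr(\lambda_{\min}(\Gamma)\le e^{-x})\le Ce^{-ck\min(x,x^2)}\qquad(x\ge Cp/k).$$

Integrating, $\mathbb E(\det\Gamma)^{-2t}\le Ce^{Ct(p+t)/k}$. Multiply over the columns and apply Cauchy–Schwarz. ∎

## B Gaussian polynomial systems

We may assume that $M$ is large.

**Lemma B.1.** *Let $K\in[\log M,M]$. Let $U$ be a polynomial of degree at most $M^3$ with $\mathbb EU=1$ and $\sum_j1.02^jw_j\le e^{2K}$. Then $\Pr(|U|<M^{-C_1K})\le C/M$ for an absolute constant $C_1$.*

**Proof.** We first prove a form of Kane's strong anticoncentration bound. Let $P\not\equiv0$ be a vector-valued polynomial of degree at most $h$. For independent standard Gaussians $g,g',w$, put

$$f(t)=\langle w,P(g\cos t+g'\sin t)\rangle.$$

Then $e^{iht}f(t)$ is a polynomial in $e^{it}$ with at most $2h$ roots $\zeta_l$. Hence $|f'/f|\le h+\sum_l|e^{it}-\zeta_l|^{-1}$, and the average of $|f'/f|^{1/2}$ over $t$ is at most $Ch$. Stationarity gives $\mathbb E|f'(0)/f(0)|^{1/2}\le Ch$.

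Given $g$, equivalence of Gaussian moments gives $\mathbb E|f'(0)|^{1/4}\ge c\|\nabla P(g)\|_F^{1/4}$. Also $\mathbb E|f(0)|^{1/2}\le\|P(g)\|^{1/2}$. By Cauchy–Schwarz,

$$\mathbb E\big(\|\nabla P\|_F/\|P\|\big)^{1/2}\le Ch. \tag{B.1}$$

Next, $\mathbb EU=1$ and $\mathbb EU^2\le e^{2K}$ imply $\gamma(|U|\ge1/2)\ge e^{-2K}/4$. By concentration, the Hermite identity and Markov's inequality, the following hold with probability $1-C/M$:

- there is a vector $v$ with $\|v\|\le C\sqrt K$ and $|U(g+v)|\ge1/2$;
- $\|\nabla^jU(g)\|_F^2\le e^{3K}50^jj!$ for every $j$.

The $j$th Taylor term of $U(g+v)$ at $g$ is then at most $e^{3K/2}(CK/j)^{j/2}$. So the terms with $j>j_0=\lceil C'K\rceil$ sum to at most $1/4$, for a suitable constant $C'$.

Apply (B.1) to $\nabla^jU$ for each $j<j_0$. With probability $1-C/M$, we have $\|\nabla^{j+1}U\|_F\le M^{10}\|\nabla^jU\|_F$ for all these $j$. Therefore

$$\frac14\le\sum_{j\le j_0}\frac{\|\nabla^jU(g)\|_F\|v\|^j}{j!}\le|U(g)|\,M^{10j_0}e^{\|v\|}.\qquad∎$$

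**Proof of Theorem 4.1.** We construct a smoothed density of solutions, show that it is rarely very small, and then remove the smoothing.

*Step 1: the density.* Put $Q_\theta=(FF^\top)^{-1/2}F$, $z_\theta=(FF^\top)^{-1/2}y$ and $\rho=1-\varsigma$. Consider the standard Gaussian vector $\sqrt\rho\,Q_\theta g+\sqrt\varsigma\,\xi$, where $\xi$ is independent standard Gaussian noise. Let $k_\theta(g)$ be its conditional density at $z_\theta$ given $g$, divided by its unconditional density there. Define

$$Z(g)=\int k_\theta(g)\,d\mu(\theta).$$

Then $Z\ge0$ and $\mathbb EZ=1$.

Let $g,g'$ have correlation $u\in[0,1]$. Put $R=Q_\theta Q_{\theta'}^\top$, $\zeta=(z_\theta,z_{\theta'})$ and $\Sigma=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$. The formula for a joint Gaussian density gives

$$\mathbb E\,k_\theta(g)k_{\theta'}(g')=\prod_j(1-u^2\rho^2\sigma_j^2)^{-1/2}\exp\Big(\tfrac12\|\zeta\|^2-\tfrac12\zeta^\top(\mathrm{Id}+u\rho\Sigma)^{-1}\zeta\Big).$$

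The right side is analytic for complex $u$ with $|u|\rho\sigma_1<1$. The exponential factor has modulus at most $e$ there, because $\operatorname{Re}(1+x)^{-1}>0$ for $|x|<1$. Thus the expression has modulus at most $eV$ for $|u|\le1$.

On $\mathcal G$ its modulus is at most $eV^{1.1}$ for $|u|\le1.04$. This uses $1-1.04^2x\ge(1-x)^{1.1}$ for $0\le x\le1/16$.

*Step 2: the lower tail.* Put $\beta=M^{-C_0K}$. Integrate separately over $\mathcal G$ and $\mathcal G^c$, and apply Cauchy's coefficient estimate to each part. The Hermite weights of $Z$ satisfy

$$w_j\le e^{K+1}1.04^{-j}+e\beta,\qquad \sum_{j>h}w_j\le Ce^K1.04^{-h}+(h+2)e\beta.$$

For the second bound, the tail of the $\mathcal G^c$ part is its value at $u=1$ minus its first $h+1$ coefficients.

Take $h=\lfloor\log(1/\beta)/\log1.04\rfloor\le M^3$, and let $U$ be the Hermite truncation of $Z$ at degree $h$. Then $U$ satisfies the hypotheses of Lemma B.1, and $\mathbb E(Z-U)^2\le C(e^K+M^3)\beta$. For $C_0$ large, Chebyshev's inequality gives

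$$\Pr\big(Z<\tfrac12M^{-C_1K}\big)\le C/M. \tag{B.2}$$

*Step 3: exact solutions.* Let $\mathcal Z$ be the set of $g$ for which (4.1) is solvable. It contains each affine space $\{Q_\theta g=z_\theta\}$. Under the measure $k_\theta\,d\gamma$, the vector $Q_\theta g$ has law $\mathcal N(\sqrt\rho z_\theta,\varsigma\,\mathrm{Id})$. Hence

$$\mathbb E[Z\operatorname{dist}(g,\mathcal Z)]\le2\sqrt{M\varsigma}.$$

With (B.2), this gives $\operatorname{dist}(g,\mathcal Z)\le\delta:=\varsigma^{1/4}$ with probability $1-C/M$.

Let $\mathcal Z_j=\mathcal Z+[-\delta,\delta]^j\times\{0\}^{M-j}$. Encode each constraint $|u_i|\le\delta$ as $u_i^2+v_i^2=\delta^2$. The intersection of $\mathcal Z_j$ with any line is then the projection of an algebraic set in at most $3M+1$ variables, defined in degree at most $M+1$. By Milnor's bound, it consists of at most $(2M+1)^{3M+1}$ intervals or points.

Fubini's theorem along coordinate $j+1$ gives $\gamma(\mathcal Z_{j+1}\setminus\mathcal Z_j)\le\delta(2M+1)^{3M+1}$. Summing, $\gamma(\mathcal Z_M\setminus\mathcal Z)\le1/M$. Thus $g\in\mathcal Z$ with probability $1-C/M$. ∎

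## C Linear RNN

We may assume that $n$ is large. Transposing (2.1) exchanges $b$ with $d$ and $I$ with $J$. We may therefore assume that $d$ and $N:=Tb$ are both at least $G^{20}$. Since $dN=r\le sn$, both are at most $n/G^{19}$. Set

$$\varepsilon=G^{-5},\quad \ell=\lceil r/G^7\rceil,\quad k=\ell/s,\quad q=\lceil N/G^6\rceil,\quad p=2N+b,\quad \lambda=n^{10}.$$

We will use the following consequences, where $o(r)$ is uniform as $n\to\infty$:

$$p,d\le\frac{3r}{G^{20}},\qquad k\ge\frac{r\log n}{G^8},\qquad qd\log n=o(r). \tag{C.1}$$

In particular, Lemma A.1 gives $\mathbb Ee^{Cd\Psi}\le e^{C'\varepsilon^2r}$.

### C.1 Choosing the learnable weights

Let $I_1$ be the set of rows containing a learnable entry whose column lies in $I$. Let $I_0=I\setminus I_1$. The rows in $I_1$ contain at most $s^2|I\cap J|\le r/G^{18}$ learnable entries. All other learnable entries have their column outside $I$. Hence $|I_0|$ and $n-|I|$ are both at least $r/(2s)$.

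For $\theta\in\mathbb R^{\mathcal A}$ define two matrices supported on $\mathcal A$:

- $\Theta$ has entries $\theta_e/\sqrt r$ in the rows $I_0$, and is zero elsewhere;
- $\Delta^1$ has entries $n^{-3}\theta_e$ in the rows $I_1$, and is zero elsewhere.

Put

$$\Delta_\theta=\lambda\sqrt n\,\Theta+\Delta^1,\qquad W_\theta=W+\Delta_\theta,\qquad H_\theta=[W_\theta B,\dots,W_\theta^TB].$$

Then (2.1) is (4.1), with $g$ the entries of $D$, $M=nd$ and $F(\theta)=\mathrm{Id}_d\otimes H_\theta^\top$. From now on, $\sigma_1\ge\dots\ge\sigma_N$ are the cosines between the column spaces of $H_\theta$ and $H_{\theta'}$. Each occurs $d$ times for $F$, so

$$V=\prod_{j=1}^N\max(1-\sigma_j^2,\varsigma)^{-d/2}.$$

Call $\theta$ *regular* if $\|\theta\|_\infty\le\log n$ and $|\|\theta\|^2-r|\le\varepsilon r$. A standard Gaussian $\theta$ is regular with probability at least $1-n^{-2}$. For regular $\theta$, we have $\|\Theta\|_F^2=1\pm2\varepsilon$, $\|\Theta\|^2\le G^2/r$ and $\|\Delta^1\|\le\varepsilon$.

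**Revealing $W$.** Fix $\theta,\theta'$. Construct $q_1,\dots,q_N$ recursively by applying Gram–Schmidt to the columns of

$$R_\theta=[B,W_\theta q_1,\dots,W_\theta q_{N-b}].$$

They span $\mathcal K_\theta$, the column space of $[B,W_\theta B,\dots,W_\theta^{T-1}B]$. Continue with the columns of $W_{\theta'}B,W_{\theta'}^2B,\dots$, and pad to obtain an orthonormal $Q=[q_1,\dots,q_{2N}]$ whose span also contains $\mathcal K_{\theta'}$.

Each $q_i$ is a function of $B,Wq_1,\dots,Wq_{i-1}$ and is orthogonal to the earlier vectors. Therefore $\Xi=\sqrt n\,[B,WQ]\in\mathbb R^{n\times p}$ is standard Gaussian.

For $x=(x_1,\dots,x_T)\in\mathbb R^N$, set $x_j=0$ when $j=0$ or $j>T$. For $j\ge0$ define

$$a_j=\sum_{t\ge j}W_\theta^{t-j}Bx_t,\qquad u_j=(x_j,Q^\top a_{j+1}).$$

Then $a_0=H_\theta x$ and $a_j=n^{-1/2}\Xi u_j+\Delta_\theta a_{j+1}$. Since $\Theta\Delta_\theta=0$,

$$a_j=n^{-1/2}\Xi u_j+\lambda\Theta\Xi u_{j+1}+\Delta^1a_{j+1},\qquad \|u_j\|^2=\|x_j\|^2+\|a_{j+1}\|^2. \tag{C.2}$$

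Primed symbols denote the same objects for $\theta'$ and an input $x'$.

Given $(W,B)$, call a regular $\theta$ *good* if:

- **(a)** $\|a_j\|^2=(1\pm10\varepsilon)(\|u_j\|^2+\lambda^2\|u_{j+1}\|^2)$ for all $x$ and $j$;
- **(b)** $\|W_\theta\|\le n^{11}$, and every unit vector with at most $N/2$ nonzero coordinates has a projection on $\mathcal K_\theta$ of norm at least $n^{-26}$.

These conditions do not depend on $\theta'$ or on the basis $Q$.

**Lemma C.1.** *Each regular $\theta$ is good with probability at least $1-n^{-2}$. At a good $\theta$, the matrix $F$ has rank $r$ and $\|(FF^\top)^{-1/2}y\|\le1$.*

**Proof.** For (a), apply Lemma A.1 to $\mathrm{Id}/\sqrt n$ and $\Theta/\|\Theta\|_F$ with deviation $\varepsilon$, and use (C.2). These matrices are orthogonal because $\Theta$ has zero diagonal.

For (b), work on the event $\|W\|,\|B\|\le3$, which gives $\|W_\theta\|,\|R_\theta\|\le n^{11}$. Each column of $R_\theta$, given the earlier ones, is Gaussian with covariance $\mathrm{Id}/n$. So a fixed unit vector $w$ satisfies

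$$\Pr(\|R_\theta^\top w\|\le2n^{-15})\le(2n^{-14.5})^N.$$

The sparse unit vectors have an $n^{-26}$-net of size at most $(3n^{27})^{N/2}$. Outside an event of probability $(12/n^2)^{N/2}$, they therefore all satisfy $\|R_\theta^\top w\|\ge n^{-15}$. This gives (b).

Finally, (a) implies $\|a_0\|\ge\|a_1\|/2$ and $\|a_j\|\ge(\lambda/2)\max(\|x_{j+1}\|,\|a_{j+2}\|)$. Hence $\|H_\theta x\|\ge\frac12(\lambda/2)^{t/2}\|x_t\|$ for each $t$. Thus $H_\theta$ is injective, and

$$\|(FF^\top)^{-1/2}y\|\le2\sqrt d\sum_{t\ge1}n^{3t}(\lambda/2)^{-t/2}\le1.\qquad∎$$

### C.2 Angles between two students

The difference $\Theta'-\Theta$ may be concentrated on a few rows. We shrink those rows before applying Lemma A.1.

**Lemma C.2.** *For almost every regular pair $\theta,\theta'$ there is a diagonal matrix $\Lambda$, depending only on the pair, with these properties.*

1. *Its entries lie in $[0,1]$. They vanish on $I_1$ and equal $1$ elsewhere, except on fewer than $\ell$ rows of $I_0$.*
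2. *The span of $\Lambda\Theta$ and $\Lambda\Theta'$ has an orthonormal basis $E_1,E_2$ which, together with $E_0=\Lambda/\|\Lambda\|_F$, satisfies the hypotheses of Lemma A.1.*
3. *The numbers $\|\Lambda\|_F^2/n$, $\|\Lambda\Theta\|_F^2$ and $\|\Lambda\Theta'\|_F^2$ are $1\pm C\varepsilon$. The cosine $\tau$ between $\Lambda\Theta$ and $\Lambda\Theta'$ is $\langle\theta,\theta'\rangle/r\pm C\varepsilon$.*

**Proof.** For $\alpha\in\mathbb R$ and $i\in I_0$, let $w_i$ be row $i$ of $\Theta'-\alpha\Theta$. Let $h$ be the $\ell$th largest of the norms $\|w_i\|$. For almost every pair, at most one $w_i$ vanishes at any $\alpha$, so $h>0$. Put $\Lambda_{ii}=\min(1,h/\|w_i\|)$.

The function $\alpha\mapsto\sum_{i\in I_0}\Lambda_{ii}^2\langle\Theta_i,w_i\rangle$ is continuous. It is positive for very negative $\alpha$ and negative for very positive $\alpha$. Choose its smallest zero. Let $E_1$ and $E_2$ be the normalizations of $\Lambda\Theta$ and $\Lambda(\Theta'-\alpha\Theta)$. They are orthogonal to each other. They have zero diagonal, so they are also orthogonal to $E_0$.

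Before normalization, the rows of $E_2$ have norm at most $h$, with equality for at least $\ell$ rows. Each column has at most $s$ nonzero entries. Hence $\|E_2\|^2\le s/\ell=1/k$.

The modified rows carry at most $(s\ell+r/G^{18})\log^2n\le C\varepsilon r$ of the squared norm of $\theta$ or $\theta'$. They number at most $C\varepsilon n$. This proves property 3, and gives $\|E_1\|^2\le2G^2/r\le1/k$ and $\|E_0\|^2\le2/n\le1/k$. ∎

Let $S$, $\nu_i$ and $\Psi$ be as in Lemma A.1, for these matrices and our $\Xi$.

**Lemma C.3.** *For good $\theta,\theta'$, we have $\sigma_1\le|\tau|+4(1-\nu_1)_++C\varepsilon$. Moreover, there are numbers $0<\phi_j\le2$ such that*

$$1-\sigma_j^2\ge(1-\tau^2)\phi_j,\qquad \prod_{j=1}^N\phi_j^{-d/2}\le\exp\big(-\tau^2r/10+C\varepsilon^2r+Cd\Psi\big).$$

**Proof.** In this proof, $A\gtrsim A'$ means $A\ge(1-C\varepsilon)A'$. Define

$$e_j=\lambda^2\|\Lambda\Theta\otimes u_j-\Lambda\Theta'\otimes u_j'\|_F^2,\qquad f_j=\lambda^2(\|u_j\|^2+\|u'_j\|^2).$$

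Then $e_j\gtrsim(1-|\tau|)f_j$.

Since $\Lambda\Delta^1=0$, equation (C.2) gives $\Lambda a_j=[E_0\Xi,E_1\Xi,E_2\Xi]\,y_j$ for a vector $y_j$ linear in $x$. By orthonormality of the $E_a$,

$$\|y_j-y_j'\|^2\gtrsim\|u_j-u_j'\|^2+e_{j+1}.$$

Fix $i\le N$ and put $\nu=\min(1,\nu_i)$. Restrict $x$ so that $y_0,\dots,y_4$ are orthogonal to the first $i-1$ eigenvectors of $S$. Restrict $x'$ in the same way. Each restriction has codimension at most $5(i-1)$.

On these subspaces, $\|a_j-a_j'\|^2\ge\nu\|y_j-y_j'\|^2$ for $j\le4$. Using this at $j$ and at $j+1$ gives

$$\|a_j-a_j'\|^2\gtrsim\nu^2\big(\|x_j-x_j'\|^2+e_{j+1}+e_{j+2}\big),\qquad j\le3. \tag{C.3}$$

Using (a) twice, with $\lambda^{-2}\le\varepsilon$, gives

$$\|x_j\|^2+\|x_j'\|^2+f_{j+1}+f_{j+2}\gtrsim\|a_j\|^2+\|a_j'\|^2. \tag{C.4}$$

*One passage through the learnable weights.* At $j=0$ these bounds give

$$\|a_0-a_0'\|^2\gtrsim\nu^2(1-|\tau|)(\|a_0\|^2+\|a_0'\|^2). \tag{C.5}$$

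*Two passages.* Impose the $2b$ further conditions $x_1=x_2=0$. Put $v=(u_1,u_2)$ and $v'=(u_1',u_2')$. Apply (C.3) and (C.4) at $j=2,3$, and note that $\|x_3\|^2+\|x_3'\|^2\le\varepsilon f_3$. We obtain

$$\|v-v'\|^2\gtrsim\nu^2\big(\|x_1'\|^2+2\|x_2'\|^2+e_3+2e_4+e_5\big),$$

$$\|x_1'\|^2+2\|x_2'\|^2+f_3+2f_4+f_5\gtrsim\|v\|^2+\|v'\|^2.$$

The inputs $x$ and $x'$ can be scaled separately. So the cosine between $v$ and $v'$ is at most $1-\beta(1-|\tau|)$ in absolute value, where $\beta=(1-C\varepsilon)\nu^2$. The cosine between $\Lambda\Theta\otimes v$ and $\Lambda\Theta'\otimes v'$ is then at most

$$|\tau|\big(1-\beta(1-|\tau|)\big)\le1-\beta(1-\tau^2).$$

Thus $e_1+e_2\gtrsim\nu^2(1-\tau^2)(f_1+f_2)$, and

$$\|a_0-a_0'\|^2\gtrsim\nu^4(1-\tau^2)(\|a_0\|^2+\|a_0'\|^2). \tag{C.6}$$

*The product.* Put $\eta_i=1-(1-C\varepsilon)\min(1,\nu_i)^4$. By (C.5), (C.6) and interlacing of singular values, $\sigma_j\le t+\eta_i(1-t)$, where

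$$(t,i)=\begin{cases}(|\tau|,\lceil j/10\rceil),&j\le2b,\\(\tau^2,\lceil(j-2b)/10\rceil),&j>2b.\end{cases}$$

This gives the bound on $\sigma_1$. Since $1+\eta\frac{1-t}{1+t}\ge(1+\eta)^{(1-t)/(1+t)}\ge(1+\eta)e^{-2t\eta}$, it also gives

$$1-\sigma_j^2\ge(1-t^2)(1-\eta_i^2)e^{-2|\tau|\eta_i}.$$

Take $\phi_j=(1-\eta_i^2)e^{-2|\tau|\eta_i}$ for $j\le2b$, and multiply this by $1+\tau^2$ for $j>2b$. As $T\ge3$, the factors $1+\tau^2$ contribute at most $e^{-(\log2)\tau^2r/6}$ to the product in the statement.

For the other factors, use

$$|\tau|\eta_i\le\tau^2/100+25\eta_i^2,\qquad \eta_i^2\le-\log(1-\eta_i^2)\le C(\varepsilon^2+\psi(\nu_i)).$$

The last inequality holds because $\psi(\nu)\ge(1-\nu)^2/2$ on $[1/2,1]$ and $\psi(\nu)\ge c(1+\log(1/\nu))$ on $(0,1/2]$. Each index $i$ occurs at most 20 times, and $(\log2)/6-1/100>1/10$. ∎

The reweighting discards most of the information in the largest coordinates of $\theta'-\theta$. The next lemma recovers it. Let $\delta_j$ be the $(1+(j-1)s^3)$th largest of the numbers $|\theta'_e-\theta_e|$. Let $\omega$ be the smaller of $1$ and the least singular value of $WQ$ restricted to the rows outside $I$.

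**Lemma C.4.** *For good $\theta,\theta'$ and $j\le q$, we have $\sqrt{1-\sigma_{N+1-j}^2}\ge\omega n^{-C}\delta_j$. For each fixed pair, $\mathbb E\,\omega^{-2qd}\le n^{Cqd}$.*

**Proof.** We have

$$a_0-a_0'=W_{\theta'}(a_1-a_1')+(\Delta_\theta-\Delta_{\theta'})a_1.$$

Outside $I$, the right side equals $W(a_1-a_1')$. Hence $\|a_1-a_1'\|\le\|a_0-a_0'\|/\omega$, and

$$\|(\Delta_\theta-\Delta_{\theta'})a_1\|\le2n^{11}\omega^{-1}\|a_0-a_0'\|. \tag{C.7}$$

Choose $j$ rows greedily. At each step, take the row containing the largest remaining $|\theta'_e-\theta_e|$. Then discard all rows sharing a learnable column with it, which removes at most $s^3$ entries. The chosen rows of $\Delta_\theta-\Delta_{\theta'}$ have disjoint supports and norms at least $n^{-3}\delta_j$.

Every linear combination of these rows has at most $js\le N/2$ nonzero coordinates. By (b), the restriction of $\Delta_\theta-\Delta_{\theta'}$ to $\mathcal K_\theta$ has $j$ singular values at least $n^{-29}\delta_j$. Now use (C.7) and $\|a_0\|\le n^{11}\|a_1\|$. On a $j$-dimensional space of vectors $a_0$, the distance to the column space of $H_{\theta'}$ is at least $\omega n^{-C}\delta_j\|a_0\|$. This proves the first claim.

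For the second, bound the inverse square of the least singular value by the trace of the inverse Gram matrix. This gives $\omega^{-2}\le1+n\sum_{i\le2N}\chi_i^{-2}$, where each $\chi_i^2$ is chi-square with $n-|I|-2N+1>2qd$ degrees of freedom. Thus $\mathbb E\chi_i^{-2qd}\le1$, and Minkowski's inequality finishes the proof. ∎

### C.3 Integrating over pairs

For a regular pair, put $\bar V=V$ if both points are good, and $\bar V=0$ otherwise. Below, expectations are over $(W,B)$ and integrals are over regular pairs.

**Lemma C.5.** $\displaystyle\int_{|\tau|>1/25}\mathbb E\bar V\,d\gamma\,d\gamma\le e^{-cr}$.

**Proof.** Fix $\theta$ and put $r'=r-qd$. The rows with $\Lambda_{ii}<1$ contain at most $s\ell+r/G^{18}\le qd-1$ learnable entries. Extend these entries, by a fixed rule, to a set $\mathcal S\subset\mathcal A$ of size $qd-1$. Let $\kappa$ be the distance from $\theta'_{\mathcal S^c}$ to the line spanned by $\theta_{\mathcal S^c}$. Then

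$$1-\tau^2\ge\frac{\kappa^2}{(1+\varepsilon)r}.$$

Write $\hat z=\max(z,\varsigma)$. For the last $q$ factors of $V$, use Lemma C.4. For the others, use Lemma C.3 in the form

$$\max(1-\sigma_j^2,\varsigma)\ge\frac{\phi_j\hat\kappa^2}{(1+\varepsilon)r}.$$

Omitting $q$ factors from the product of the $\phi_j^{-d/2}$ costs at most $2^{qd/2}$. By Cauchy–Schwarz, Lemma A.1 and (C.1),

$$\mathbb E\bar V\le e^{o(r)-\tau^2r/10}\,(\hat\kappa^2/r)^{-r'/2}\prod_{j\le q}\hat\delta_j^{-d}. \tag{C.8}$$

Partition the points $\theta'$ into cells by recording:

- the set $\mathcal S$;
- the order of the numbers $|\theta'_e-\theta_e|$ for $e\in\mathcal S$;
- the values $\hat\kappa,\hat\delta_1,\dots,\hat\delta_q$, rounded up to powers $z_0,z_1,\dots,z_q$ of $1+1/r$.

Since $\log(1/\varsigma)\le n^6$, there are at most $n^{Cqd}=e^{o(r)}$ cells.

To bound the volume of a cell, split $\theta'-\theta$ into three orthogonal parts.

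- Its $i$th largest coordinate in $\mathcal S$ has absolute value at most $z_{\lfloor i/d\rfloor+1}$, because $d>s^3$.
- Its component along $\theta_{\mathcal S^c}$ has length at most $\sqrt r\,z_1$.
- The remaining component lies in an $r'$-dimensional ball of radius $z_0$.

The volume is therefore at most

$$2^{qd}\sqrt r\,\Big(\prod_{j\le q}z_j^d\Big)\Big(\frac{2\pi e\,z_0^2}{r'}\Big)^{r'/2}.$$

The Gaussian density at a regular point is at most $(2\pi e)^{-r/2}e^{\varepsilon r}$. Multiply the volume, the density and (C.8). All powers of $z_0,\dots,z_q$ cancel, and the rounding costs at most $(1+1/r)^r$. Also $(r/r')^{r'/2}\le e^{qd/2}$.

Each cell thus contributes at most $e^{o(r)-r/6250}$ on $|\tau|>1/25$. Sum over the cells and integrate over $\theta$. ∎

**Proof of Theorem 3.1.** Put $\tau_0=\langle\theta,\theta'\rangle/r$. When $|\tau|\le1/25$, we have $(1-\tau^2)^{-1/2}\le e^{0.501\tau^2}$. Lemmas C.2 and C.3 then give

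$$\bar V^{1.1}\le\exp\big(0.45\,r\tau_0^2+C\varepsilon^2r+Cd\Psi\big).$$

For regular $\theta$ and Gaussian $\theta'$, the variable $\tau_0$ is centered Gaussian with variance at most $(1+\varepsilon)/r$. Hence

$$\int_{|\tau|\le1/25}\mathbb E\bar V^{1.1}\,d\gamma\,d\gamma\le e^{C\varepsilon^2r}. \tag{C.9}$$

Let $\mathcal G$ be the set of good pairs with $|\tau|\le1/25$ and $\nu_1\ge24/25$. By Lemma C.3, $\sigma_1\le1/4$ on $\mathcal G$. For each pair, Lemma A.1 gives $\Pr(\nu_1<24/25)\le e^{-ck}$. Hölder's inequality, (C.9) and Lemma C.5 yield

$$\mathbb E\int_{\mathcal G^c}\bar V\,d\gamma\,d\gamma\le e^{C\varepsilon^2r-ck/11}+e^{-cr}\le e^{-c'k}. \tag{C.10}$$

By Lemma C.1 and Markov's inequality, the following hold with probability $1-C/n$ over $(W,B)$:

- the good points have Gaussian measure at least $1/2$;
- the integrals in (C.9) and (C.10), without the expectations, are at most $n$ times the stated bounds.

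Fix such $(W,B)$, and let $\mu$ be $\gamma$ conditioned on the good points. Take $K=r/G^9$, which lies in $[\log M,M]$. We have $\varepsilon^2r=K/G$, $k\ge GK\log n$ and $M\le n^2$. Since $G\ge\log n$ is large,

$$\int_{\mathcal G}V^{1.1}\,d\mu\,d\mu\le4ne^{CK/G}\le e^K,\qquad \int_{\mathcal G^c}V\,d\mu\,d\mu\le4n^{1-c'GK}\le M^{-C_0K}.$$

The degree $T$ and the number of unknowns $r$ are at most $M$, and Lemma C.1 supplies the remaining hypotheses of Theorem 4.1. The decoder is independent of $(W,B)$. So (2.1) has a real solution with conditional probability at least $1-C_0/M\ge1-C_0/n$. ∎
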